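# Differentially Private Release of All Projected Histograms: Construction Without Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data about people is most useful when it can be randomized once and then analyzed freely. For high-dimensional data, one compromise is to choose a few attributes privately and publish a noisy histogram of them. Publishing every such projection removes the need to know the analysis in advance. However, the known methods that do this accurately from few records examine every projection. For $k$ out of $d$ attributes they take time of order $d^k$ or more.

We show that this enumeration is unnecessary. At any fixed accuracy, all two-way histograms can be released with $(\epsilon,\delta)$-differential privacy from the optimal $\tilde O(\sqrt d)$ records in time $O(d^{1.582})$. With the recently announced bound $9/4$ on the matrix multiplication exponent, the time is $d^{3/2+\eta}$ for every $\eta>0$, which is almost linear in the size of the data. For even $k$, all $k$-way histograms are then released from $\tilde O(d^{k/4})$ records in time $d^{3k/4+\eta}$. The output is a short summary from which any histogram can be read in polylogarithmic time. Without privacy, a two-way summary takes time $O(d\log d)$. We prove that with privacy, time $d^{1+o(1)}$ would solve the light bulb problem in almost linear time, and that any exponent below $7/6$ would improve the best algorithm known for that problem.

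## 1 Introduction

A holder of sensitive records rarely knows which questions will later be asked of them. Under differential privacy, every new access to the records adds to the risk borne by the people in them. Computations on an already private release add nothing. This makes it attractive to publish one summary that serves many analyses.

A noisy histogram is such a summary, but only in low dimension. Vinterbo [29] therefore selects a few attributes that are informative about a given target, and releases a histogram of the data projected onto them. He also shows how to build that histogram without visiting its empty cells. The price is that the target and the number of attributes are fixed before the release, and that part of the privacy budget goes to a greedy selection.

One would rather release all projections onto $k$ of the $d$ attributes. Dwork, Nikolov and Talwar [12] do this in polynomial time from $\tilde O(d^{\lceil k/2\rceil/2})$ records, which for $k=2$ is optimal up to logarithmic factors [9]. Their method handles each of the $\Theta(d^k)$ cells. Nothing in the task obviously requires this. Without privacy, $O(\log d)$ random records already represent all projections. But with privacy, even for $k=2$, we know of no earlier algorithm that runs in time $d^{2-\Omega(1)}$, whatever the number $n$ of records, when $\delta\ll 1/n$.

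Here we *a.* give an algorithm that releases all second moments of $N$ bounded attributes from $\tilde O(\sqrt N)$ records in time $N^{2\omega/3+\eta}$, where $\omega\ge 9/4$ bounds the matrix multiplication exponent (Theorem 1), *b.* use it to release all $k$-way histograms in polynomially less time than it takes to list them, from as few records in terms of $d$ as in [12] (Corollary 1), and *c.* prove that privacy makes the task polynomially slower, unless the light bulb problem of finding a planted correlated pair is solvable in almost linear time (Theorem 2).

**Other Related Work.** The private release of contingency tables goes back to Barak et al. [7]. Independent Gaussian noise on each cell needs about $d^{k/2}$ records. Private multiplicative weights [16] needs only $\tilde O(\sqrt d)$, but takes exponential time. Ullman and Vadhan [26] show that, under cryptographic assumptions, synthetic Boolean records with accurate two-way marginals cannot be generated efficiently. Our synthetic records are real-valued. Thaler, Ullman and Vadhan [25] obtain time $d^{O(\sqrt k)}$ for constant error per cell. That saving vanishes when the error per cell is small compared with $2^{-k}$, the level that guarantees an accurate table. The private random projection of Blocki et al. [8] has an output of the same form as ours, but needs about $N$ records for constant entrywise error. Nikolov [22] treats two-way marginals under pure privacy in polynomial time. Haris et al. [18] speed up the iterations of multiplicative weights after building an index over all queries.

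Our algorithm has several known ingredients. We use boosting for queries [13] in the dual form of Gaboardi et al. [15], over the semidefinite relaxation of [12]. Training on the errors of earlier rounds is due to Schapire [24], and capped weights appear in [11]. To locate errors we adapt the correlation search of G. Valiant [27], in the two-level version of Karppa, Kaski and Kohonen [20]. What is new is a boosting scheme whose distributions can be sampled with such a coarse search, precisely enough to preserve privacy. The lower bound uses fingerprinting [9,14] in the form of the score attack [10]. Its new step is to apply this to the entries an algorithm reads, which turns a bound on the number of records into a bound on time.

## 2 Methods

Write $[N]=\{1,\dots,N\}$, with $N\ge2$. A data set $\mathcal D$ is a table with $n$ records $\mathbf x_1,\dots,\mathbf x_n\in[-1,1]^N$ as its rows. Its second moment matrix is $\Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^{\top}$. Two data sets are *neighbors* if they differ in one record, in which case each $\Sigma_{ab}$ differs by at most $2/n$.

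For matrices, $\|A\|_\infty$ is the largest absolute entry, $\|A\|$ is the spectral norm, and $\langle A,B\rangle=\sum_{a,b}A_{ab}B_{ab}$. Let $\mathcal E$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most 1. It contains $\Sigma$. We store a member of $\mathcal E$ as $UU^\top$, where the rows of $U$ have norm at most 1.

**Definition 1.** *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathbf S$,*
$$P(\mathcal A(\mathcal D)\in\mathbf S)\le e^\epsilon P(\mathcal A(\mathcal D')\in\mathbf S)+\delta .$$

Throughout, $0<\epsilon\le1$ and $0<\alpha,\delta\le1/2$, and $L=\ln(N/\delta)$. We use four standard facts.

* **(F1)** [13] For $\delta\le1/e$, an adaptive composition of $Q$ algorithms, each $(\epsilon/\sqrt{8Q\ln(1/\delta)},\delta_0)$-differentially private, is $(\epsilon,\delta+Q\delta_0)$-differentially private.
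* **(F2)** [6] Running a $(1,\delta)$-differentially private algorithm on $n_0$ of the $n$ records, sampled without replacement, is $(2n_0/n,\delta)$-differentially private.
* **(F3)** [1] Fix $N$ vectors. Let $\Gamma$ have $r=O(\xi^{-2}\log(N/\gamma))$ rows of independent entries $\pm1/\sqrt r$. Except with probability $\gamma$, any two of the vectors satisfy $|\langle\Gamma\mathbf u,\Gamma\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|\le\xi\|\mathbf u\|\|\mathbf v\|$.
* **(F4)** (Grothendieck's inequality, see [4]) For $M\in\mathcal E$ and any real $A$, we have $|\langle A,M\rangle|\le2\max_{\mathbf y,\mathbf y'\in\{\pm1\}^N}|\mathbf y^\top A\mathbf y'|$.

We charge unit time for real arithmetic and elementary functions, for flipping a biased coin, and for reading any one entry of the table. We let $\omega\in[9/4,3]$ be any number such that $m\times m$ matrices can be multiplied in time $m^{\omega+o(1)}$. One can take $\omega=2.372$ by [2], and $\omega=9/4$ by the preprint [23]. All proofs are in Appendix A.

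### 2.1 Differentially Private Second Moments

The algorithm repeatedly samples pairs $(a,b)\in[N]^2$ on which its estimates are wrong, and responds with a member of $\mathcal E$ that corrects them on average. The response is cheap. The next lemma follows the method of Arora and Kale [5], and we prove it in the form we need.

**Lemma 1.** *Let $A$ be symmetric with $s$ non-zero entries and $\sum_{a,b}|A_{ab}|\le1$, and let $0<\kappa,\gamma\le1/2$. In time $(s+N)(\log(N/\gamma)/\kappa)^{O(1)}$ one can compute $M=UU^\top\in\mathcal E$, where $U$ has $(\log(N/\gamma)/\kappa)^{O(1)}$ columns. Except with probability $\gamma$, it satisfies $\langle A,M\rangle\ge\max_{M'\in\mathcal E}\langle A,M'\rangle-\kappa$.*

The difficulty lies in the sampling. Fast correlation search separates errors above $\theta$ from errors below a high power of $\theta$. It can be swamped by the errors in between, and ordinary boosting does not limit their number. We therefore track *sets* of rounds, with a tolerance that grows with the size of the set. The pairs that could swamp one search are then pairs whose number an earlier round has already reduced.

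Fix an integer $h\ge2$, and put
$$\beta=N^{-3/h},\qquad K_l=N^2\beta^l,\qquad R=\lceil8h/\alpha\rceil,\qquad J=R^h,$$
$$\theta_h=\alpha/4,\qquad \theta_l=(\theta_{l+1}/8)^{h^2}\ \ (1\le l<h),\qquad \theta=\theta_1 .$$
Round $i\in[R]$ produces an estimate $M_i\in\mathcal E$. For a set $I$ of $l$ completed rounds, $1\le l\le h$, let
$$m_I(a,b)=\min_{j\in I}|(\Sigma-M_j)_{ab}|,\qquad B_I=\{(a,b):m_I(a,b)>\theta_l\}.$$
We will maintain
$$|B_I|\le K_{|I|}\qquad\text{for all such } I. \tag{1}$$
Since $K_h<1$, this implies that no pair has error above $\theta_h$ in $h$ different rounds.

For $1\le l<h$, define a smooth indicator of the next tolerance:
$$w_I=N^{-3\chi},\qquad \chi=\min\{1,\max\{0,\,2-2m_I/\theta_{l+1}\}\}.$$
Thus $w_I=1$ where $m_I\ge\theta_{l+1}$, and $w_I=N^{-3}$ where $m_I\le\theta_{l+1}/2$. Put $w_\emptyset=1$. Round $i$ is trained on the measure
$$\mu_i(a,b)=\sum_{I\subseteq[i-1],\ |I|<h}\frac{w_I(a,b)}{K_{|I|}}, \tag{2}$$
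a sum of at most $J$ terms. A round has $T$ steps of $s$ draws each, where
$$\kappa=\frac{\theta}{14},\qquad T=\Big\lceil\frac{2\ln(5J/\beta)}{\kappa\theta}\Big\rceil,\qquad C=e^{\kappa\theta T},\qquad \gamma=\frac{\delta}{100RT},\qquad s=\Big\lceil\frac{8(2N+\ln(2/\gamma))}{\kappa^2}\Big\rceil .$$
A draw is either a signed pair $(a,b,\sigma)$ with $\sigma=\pm1$, or a blank $\bot$. In step $t$ of round $i$, their weights are $W_{i,t}(\bot)=1$ and
$$W_{i,t}(a,b,\sigma)=\mu_i(a,b)\min\{C,e^{S_{i,t}(a,b,\sigma)}\},\qquad S_{i,t}(a,b,\sigma)=\kappa\sigma\sum_{t'<t}(\Sigma-M_{i,t'})_{ab}. \tag{3}$$
The *matrix of a draw* is $\sigma(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)/2$ for a signed pair, and $0$ for a blank.

**Algorithm 1.** The private estimator of the second moment matrix.

```
PrivateMoments(D)
for i = 1 to R do
   for t = 1 to T do
      Make s independent draws with probabilities ∝ W_{i,t}
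      Â ← the average of the matrices of the draws
      M_{i,t} ← the response of Lemma 1 to Â, with parameters κ, γ
   end for
   M_i ← (M_{i,1} + ... + M_{i,T}) / T
end for
return M = (M_1 + ... + M_R) / R
```

**Proposition 1.** *Let $\Lambda=6\theta^{-1}\ln N+\kappa T$ and $n_0=\lceil4\Lambda\sqrt{8RTs\ln(2/\delta)}\,\rceil$. On data sets of $n_0$ records,* PrivateMoments *is $(1,\delta/2)$-differentially private. Except with probability $\delta/50$, (1) holds throughout and $\|M-\Sigma\|_\infty\le\alpha/2$.*

**Efficient Construction.** Computing all the weights (3) would take at least $N^2$ time. We instead use rejection sampling, with proposals supplied by the following lemma. Let $c_0=3000$.

**Lemma 2.** *Let $P(a,b)=\prod_{j=1}^q\langle\mathbf u_{a,j},\mathbf v_{b,j}\rangle$ for $a,b\in[N]$, where the given vectors lie in the unit ball of $\mathbb R^r$. Let $0<\varphi\le1$ and a positive $F\ge\sum_{a,b}P(a,b)^4$ be given. A* proposal *is a random variable that equals each pair with $P(a,b)^4\ge\varphi$ with probability exactly $\varphi/(c_0^2F)$, and is empty otherwise. For $0<\gamma'\le1/2$, one can generate $u$ independent proposals, up to total variation distance $\gamma'$, in time*
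$$\big(N^{2\omega/3}+uN^{2\omega/9}\big)\,N^{o(1)}\,\big(3^q\,r\,\varphi^{-1}\log(Nu/\gamma')\big)^{O(1)} .$$
*The time bound holds even if $F$ is not a valid upper bound.*

We compute the proposals from a small sample of the records, with no privacy protection. This is harmless, because rejection sampling removes their influence on the distribution of the accepted draws.

Call a quantity *minor* if it is at most $\beta^{-O(1)}(L/\alpha)^{O_h(1)}$, where the first exponent is an absolute constant.

**Proposition 2.** *On data sets of $n_0$ records, the output distribution of* PrivateMoments *can be sampled, up to total variation distance $\delta/20$, in worst-case time $N^{2\omega/3}$ times a minor factor.*

**Theorem 1.** *For every $\eta>0$ there is a constant $c$ with the following property. If*
$$n\ \ge\ \frac{\sqrt N\,L^3}{\epsilon\,\alpha^{c}},$$
*then an $(\epsilon,\delta)$-differentially private algorithm, running in time $N^{2\omega/3+\eta}(L/\alpha)^c$, outputs $r=O(L/\alpha^2)$ synthetic records $\mathbf z_1,\dots,\mathbf z_r\in\mathbb R^N$. On every data set, except with probability $\delta$,*
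$$\Big\|\frac1r\sum_{j=1}^r\mathbf z_j\mathbf z_j^\top-\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top\Big\|_\infty\le\alpha .$$

For small constant $\alpha$, $\epsilon=1$ and $\delta=o(1/n)$, even the column means require $\tilde\Omega(\sqrt N)$ records [9]. Any table for which the task is possible therefore has $\tilde\Omega(N^{3/2})$ entries. With $\omega=9/4$, Theorem 1 takes essentially the time needed to read such a table.

### 2.2 Projected Histograms

Now let each record consist of $d$ categorical attributes with at most $v\ge2$ values each. For $S\subseteq[d]$, the projected histogram $H_S(z)$ counts the records whose values on $S$ equal $z$.

**Corollary 1.** *Fix $k\ge2$ and $\eta>0$, and let $\Xi=(v\ln(d/\delta)/\alpha)^c$ for a suitable $c=c(k,\eta)$. If $n\ge\Xi\,d^{\lceil k/2\rceil/2}/\epsilon$, an $(\epsilon,\delta)$-differentially private summary of at most $\Xi\,d^{\lceil k/2\rceil}$ numbers can be computed in time*
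$$\Xi\,d^{\omega k/3+\eta}\quad(k\text{ even}),\qquad\qquad \Xi\,d^{\omega(k-1)/3+1+\eta}\quad(k\text{ odd}).$$
*Given any $S$ of size $k$, it yields a non-negative histogram $\tilde H_S$ in time $\Xi$. Except with probability $\delta$, we have $\sum_z|\tilde H_S(z)-H_S(z)|\le\alpha n$ for all $S$ simultaneously.*

For $\omega=9/4$ the exponents are $3k/4+\eta$ and $(3k+1)/4+\eta$.

**Use for Prediction.** Take any target attribute, any classifier on $k-1$ other attributes, and any loss with values in $[0,1]$. The total loss on $\tilde H_S$ is within $\alpha n$ of the total loss on the data. Hence the target, the projection and the model can all be chosen after the release. The best choice on the summary has average loss within $2\alpha$ of the best choice on the data, and the selection costs no privacy.

For numeric data, the records of Theorem 1 can be passed directly to a least squares solver. For every target column and every coefficient vector of $\ell_1$ norm at most $B$, they preserve the mean squared error to within $\alpha(1+B)^2$.

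### 2.3 The Cost of Privacy in Time

Two relaxations of the task in Theorem 1 take time $\tilde O(N)$ at constant accuracy. Without privacy, one outputs $O(\log N)$ random records. With privacy, but for column means only, one answers each column from its own small sample with Laplace noise, and applies (F1) and (F2). We now give evidence that private second moments are harder than both.

In the *light bulb problem* [28] with correlation $\rho$, we have random access to a table of signs with $N$ columns and an unlimited number of independent rows. The entries are uniform and independent, except that one uniformly random pair of columns has correlation $\rho$ in each row. Let $\lambda(\rho)$ be the infimum of the $\lambda\ge1$ for which this pair can be found with probability $2/3$ in time $O(N^\lambda)$. The best bound we know for small $\rho$ is $\lambda(\rho)\le2\omega/3$ [20], which is $3/2$ for $\omega=9/4$.

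**Theorem 2.** *Fix $0<\rho\le1/2$ and $\tau\ge1$, and write $\lambda=\lambda(\rho)$. Suppose an algorithm takes $n=n(N)$ records in $\{\pm1\}^N$, where $\sqrt N\le n\le N^{O(1)}$, is $(1,(nN)^{-2})$-differentially private, and runs in time $N^{\tau+o(1)}$. Suppose its output determines a matrix $\hat\Sigma$ such that, on every data set, $\|\hat\Sigma-\Sigma\|_\infty\le\rho/30$ with probability at least $29/30$. Then for every $0<\nu\le1/2$,*
$$\tau\ \ge\ \min\Big\{\lambda-\frac\nu2,\ \ 1+\nu\Big(1-\frac1\lambda\Big)\Big\}.$$
*In particular, $\lambda>1$ implies $\tau>1$, and $\lambda\ge3/2$ implies $\tau\ge7/6$.*

The theorem assumes nothing about the format of the output or the time needed to decode it. The idea is that a fast algorithm can read only a few records in bulk, and privacy forbids it to base its answers on those alone. It must therefore read both members of a correlated pair in records where it reads little else. Watching which entries it reads then narrows down the pair.

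## 3 Discussion

A private summary can be accurate on every $k$-way projection although its construction never examines most of them. For $k=2$, the number of records is optimal in $d$ up to logarithmic factors, and with $\omega=9/4$ the time is almost linear in the size of the data.

The results are asymptotic, and we report no experiments. The algorithm relies on fast matrix multiplication, and the exponent $c$ of $1/\alpha$ grows as $(1/\eta)^{O(1/\eta)}$. We use approximate privacy, whereas [29] uses $\delta=0$. This is necessary at our sample size, since pure privacy requires $\Omega(N)$ records even for column means [17].

The lower bound is conditional, and it leaves a gap between the exponents $7/6$ and $3/2$ for algorithms with random access to the data. It also remains open whether subquadratic time is compatible with the optimal dependence of $n$ on $\alpha$.

## A Proofs

**Proof of Lemma 1.** Assume $A\ne0$, and let $\mathrm{OPT}\ge0$ be the maximum, attained at $M^*$. Put
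$$p_a=\frac12\Big(\frac{\sum_b|A_{ab}|}{\sum_{a',b}|A_{a'b}|}+\frac1N\Big),\qquad \bar A_{ab}=\frac{A_{ab}}{\sqrt{p_ap_b}} .$$
Then $\sum_ap_a=1$ and $\sum_b|A_{ab}|\le2p_a$. So the entrywise absolute value of $\bar A$ has spectral norm at most 2.

Add a zero row and column to $\bar A$, with index 0. Call a positive semidefinite matrix of trace 1 a *density*. The entries $\sqrt{p_ap_b}M^*_{ab}$, with the remaining trace placed at $(0,0)$, form a density $X^*$. It has $\langle\bar A,X^*\rangle=\mathrm{OPT}$ and $X^*_{aa}\le p_a$ for $a\ge1$.

Let $\Pi=192/\kappa^2$, and define the concave function
$$f(X)=\langle\bar A,X\rangle-\Pi\sum_{a\ge1}(X_{aa}-p_a)_+ .$$
We use the matrix multiplicative weights bound [5]. Suppose $G_1,\dots,G_{T'}$ are symmetric with $\|G_t\|\le b$, and $0<\zeta\le1/b$. Let $Y_t=\zeta\sum_{t'<t}G_{t'}$ and $X_t=e^{Y_t}/\operatorname{tr}e^{Y_t}$. Then
$$\frac1{T'}\sum_t\langle G_t,X^*-X_t\rangle\le\zeta b^2+\frac{\ln(N+1)}{\zeta T'} .$$
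Take $b=\Pi+2$, $\zeta=\kappa/(16b^2)$ and $T'=\lceil16\ln(N+1)/(\kappa\zeta)\rceil$. The right side is then at most $\kappa/8$.

In step $t$ we compute a density $\tilde X_t$ that approximates $X_t$, and set
$$G_t=\bar A-\Pi\sum_{a\ge1:\ (\tilde X_t)_{aa}>p_a}(\mathbf e_a\mathbf e_a^\top-p_a\mathrm{Id}).$$
The entrywise absolute value of $G_t$ has norm at most $b$. Also $\langle G_t,\tilde X_t\rangle=f(\tilde X_t)$ and $\langle G_t,X^*\rangle\ge\mathrm{OPT}$.

To obtain $\tilde X_t$, let $Z$ be a Taylor approximation of $e^{Y_t/2}$ of degree $O(T'+\log(1/\xi))$. As $\|Y_t\|\le T'$, each eigenvalue of $Z^2$ is within a factor $1\pm\xi$ of the corresponding one of $e^{Y_t}$. Let $\tilde X_t$ be $Z\Gamma^\top\Gamma Z$ scaled to trace 1, where $\Gamma$ is a fresh matrix from (F3) with failure probability $\gamma/T'$. (If the trace is zero, take $\mathbf e_0\mathbf e_0^\top$.)

By (F3), the $(a,a')$ entries of $Z\Gamma^\top\Gamma Z$ and $Z^2$ differ by at most $\xi\sqrt{(Z^2)_{aa}(Z^2)_{a'a'}}$. So their inner products with any possible $G_t$ differ by at most $\xi b\operatorname{tr}Z^2$, and their traces by at most $\xi\operatorname{tr}Z^2$. Hence $|\langle G_t,\tilde X_t-X_t\rangle|=O(\xi b)$, which is at most $\kappa/8$ for a suitable $\xi=\Theta(\kappa/b)$. Since $Y_t$ has $O(s+N)$ non-zero entries, the factors $Z\Gamma^\top$ can be computed within the stated time.

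By concavity, the average $VV^\top$ of the $\tilde X_t$ has $f(VV^\top)\ge\mathrm{OPT}-\kappa/4$. Since $\langle\bar A,VV^\top\rangle\le2$, its diagonal exceeds the $p_a$ by at most $3/\Pi$ in total. Shrink each row $a\ge1$ of $V$ to norm at most $\sqrt{p_a}$. This moves $V$ by at most $\sqrt{3/\Pi}$ in Frobenius norm, and so changes $\langle\bar A,VV^\top\rangle$ by at most $4\sqrt{3/\Pi}=\kappa/2$. Deleting row 0 and dividing row $a$ by $\sqrt{p_a}$ gives $U$. □

**Proof of Proposition 1.** *Privacy.* Fix the earlier draws and responses. As functions of $\Sigma_{ab}$, each $\ln w_I(a,b)$ is $(6\theta^{-1}\ln N)$-Lipschitz, and hence so is $\ln\mu_i(a,b)$. Also $S_{i,t}$ is $\kappa T$-Lipschitz. So between neighbors every weight changes by a factor of at most $e^{2\Lambda/n_0}$. As for the exponential mechanism [21], each draw is $(4\Lambda/n_0,0)$-differentially private. The data is accessed only through the $RTs$ draws, and (F1) gives the claim.

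*One step.* Let $A$ be the expected matrix of a draw. For sign vectors $\mathbf y,\mathbf y'$, the number $\mathbf y^\top\hat A\mathbf y'$ is an average of $s$ independent variables in $[-1,1]$. By Hoeffding's inequality, all $4^N$ such averages are within $\kappa/2$ of their means, except with probability $2\cdot4^Ne^{-s\kappa^2/8}\le\gamma$. By (F4), $|\langle\hat A-A,M'\rangle|\le\kappa$ then holds for all $M'\in\mathcal E$. Since $\Sigma\in\mathcal E$, Lemma 1 gives
$$\langle A,\Sigma-M_{i,t}\rangle\le3\kappa . \tag{4}$$
This holds in all steps, except with probability $2RT\gamma=\delta/50$. Assume from now on that it does.

*One round.* Suppose (1) holds before round $i$. For non-empty $I$ in (2), we have $w_I=N^{-3}$ outside $B_I$. So $\sum_{a,b}w_I(a,b)\le K_{|I|}+N^{-1}\le2K_{|I|}$. The empty set contributes mass 1 to $\mu_i$. Thus $\mu_i$ has total mass at most $2J$.

Let $\psi(x)=\int_{-\infty}^x\min\{C,e^y\}\,dy$. Then $\psi'\le\psi$. As $\ln\psi'$ is 1-Lipschitz, for $|y|\le1$ we have
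$$\psi(x+y)-\psi(x)\le\psi'(x)(e^y-1)\le\psi'(x)(y+y^2).$$
Define
$$\Phi_t=1+\sum_{a,b,\sigma}\mu_i(a,b)\,\psi(S_{i,t}(a,b,\sigma)).$$
It is at least the total weight in step $t$, and $\Phi_1\le5J$. Apply the inequality for $\psi$ with $y=\kappa\sigma(\Sigma-M_{i,t})_{ab}$, so that $|y|\le2\kappa$. By (4),
$$\Phi_{t+1}\le(1+3\kappa^2+4\kappa^2)\Phi_t=(1+\kappa\theta/2)\Phi_t .$$
Hence $\Phi_{T+1}\le5J\sqrt C$. If $|(\Sigma-M_i)_{ab}|>\theta$, then $S_{i,T+1}(a,b,\sigma)>\ln C$ for one sign $\sigma$, and there $\psi\ge C$. It follows that
$$\mu_i\{(a,b):|(\Sigma-M_i)_{ab}|>\theta\}\le5J/\sqrt C\le\beta . \tag{5}$$

Now let $I\subseteq[i-1]$ have size $l<h$. Every pair in $B_{I\cup\{i\}}$ lies in the set in (5). It also has $w_I=1$, and so has $\mu_i$-mass at least $1/K_l$. Therefore $|B_{I\cup\{i\}}|\le\beta K_l=K_{l+1}$. This proves (1) by induction on $i$.

*The output.* As $K_h=1/N<1$, each pair has error above $\theta_h$ in fewer than $h$ rounds. Errors never exceed 2, so $\|M-\Sigma\|_\infty\le\theta_h+2h/R\le\alpha/2$. □

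**Proof of Lemma 2.** Pad with zero vectors so that $N$ is a ninth power. For a set $B$ of pairs, write $F_B=\sum_{(a,b)\in B}P(a,b)^4$. We first show how to estimate these sums for all blocks of a submatrix at once.

*Block estimates.* Take a $g^3\times g^3$ submatrix and cut it into blocks of size $g\times g$. We will compute numbers $c_B\ge0$ such that, with high probability, every block satisfies
$$c_B\le c_0F_B,\qquad\text{and}\qquad c_B\ge F_B\ \text{ if }F_B\ge\varphi . \tag{6}$$
The construction combines the sketches of [3,19] with the product sampling of [20].

Let $\varphi_0=\varphi/c_0$ and $D=\lceil4000\cdot3^qg/\sqrt{\varphi_0}\rceil$. For $e\in[2D]$ and $j\in[q]$, take independent uniform sign vectors $\mathbf y_{e,j}\in\{\pm1\}^r$, and set
$$X_e(a)=\prod_j\langle\mathbf y_{e,j},\mathbf u_{a,j}\rangle,\qquad Y_e(b)=\prod_j\langle\mathbf y_{e,j},\mathbf v_{b,j}\rangle .$$
The product $X_e(a)Y_e(b)$ has mean $P(a,b)$. Its second moment is at most $3^q$, because $E\langle\mathbf y,\mathbf u\rangle^4\le3$ for $\|\mathbf u\|\le1$. Let $P_1(a,b)$ and $P_2(a,b)$ be its averages over $e\le D$ and over $e>D$. They are independent, and each has variance at most $\xi=\sqrt{\varphi_0}/(4000g)$.

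With further independent signs $\sigma_a,\sigma'_b$, put
$$Z_B=\sum_{(a,b)\in B}\sigma_a\sigma'_bP_1(a,b)P_2(a,b),\qquad Z^0_B=\sum_{(a,b)\in B}\sigma_a\sigma'_bP(a,b)^2 .$$
Let $F^+=\max\{F_B,\varphi_0\}$. By the Cauchy–Schwarz inequality,
$$E(Z_B-Z^0_B)^2\le\sum_B(2\xi P^2+\xi^2)\le2\xi g\sqrt{F_B}+\xi^2g^2\le3F^+/4000 .$$
Moreover $E(Z^0_B)^2=F_B$. Applying the fourth moment bound for signs twice gives $E(Z_B^0)^4\le9F_B^2$.

Suppose $F_B\ge\varphi$. By the Paley–Zygmund inequality, $|Z^0_B|\ge\sqrt{F_B/2}$ with probability at least $1/36$. By Markov's inequality, $|Z_B-Z^0_B|>\sqrt{F_B}/4$ with probability at most $48/4000<1/72$. So $5Z_B^2\ge F_B$ with probability at least $1/72$. For any block, $EZ_B^2\le2F^+$, so $5Z_B^2>2880F^+$ with probability at most $1/288$.

Repeat the experiment $144x$ times, and let $Q_B$ be the $x$-th largest value of $5Z_B^2$. Except with probability $e^{-\Omega(x)}$, we have $Q_B\le2880F^+$, and $Q_B\ge F_B$ if $F_B\ge\varphi$. Set $c_B=Q_B$ if $Q_B\ge\varphi$, and $c_B=0$ otherwise. Since $2880\varphi_0<\varphi$, a non-zero $c_B$ forces $F^+=F_B$. This proves (6).

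*Cost of the estimates.* Here we suppress the last two factors in the time bound of the lemma, so that $D$ counts as $g$. Computing all $X_e(a)$ and $Y_e(b)$ takes time $g^4$. For each of the $g^2$ groups of $g$ rows, form the $D\times D$ matrix with entries $\sum_a\sigma_aX_e(a)X_{D+e'}(a)$. This is one matrix product, of cost $g^\omega$. Do the same for each group of columns, using $\sigma'$ and $Y$. Then $D^2Z_B$ is the inner product of the two matrices that belong to $B$. So all $Z_B$ come from one product of a $g^2\times D^2$ matrix with a $D^2\times g^2$ matrix. The total cost is $g^4+g^{2+\omega}+g^{2\omega}=O((g^3)^{2\omega/3})$.

*Sampling.* Compute estimates $c_B$ once for the whole matrix, at cost $N^{2\omega/3}$. Each proposal is then made as follows.

1. Choose a block $B$, of side $N^{1/3}$, with probability $c_B/(c_0F)$.
2. Compute fresh estimates inside $B$, at cost $N^{2\omega/9}$. Choose a sub-block $B'$, of side $N^{1/9}$, with probability $c_{B'}/(c_0c_B)$.
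3. Evaluate $P$ on the $N^{2/9}$ pairs of $B'$. Choose each pair with $P^4\ge\varphi$ with probability $\varphi/c_{B'}$.

At each stage, the remaining probability goes to the empty outcome. The outcome is also empty if the listed probabilities sum to more than 1.

Assume (6). The sum at stage 1 is at most 1. If a pair has $P^4\ge\varphi$, its block and sub-block satisfy $c_B\ge F_B$ and $c_{B'}\ge F_{B'}$. So the sums at stages 2 and 3 on the way to this pair are also at most 1. The pair is therefore returned with probability exactly $\varphi/(c_0^2F)$, and no other kind of pair is ever returned. Taking $x=O(\log(Nu/\gamma'))$ makes (6) hold in all $u+1$ applications, except with probability $\gamma'$. □

**Proof of Proposition 2.** Sample $O(L/\theta^2)$ records with replacement, and let $\tilde\Sigma\in\mathcal E$ be their second moment matrix. Except with probability $\delta/100$, we have $\|\tilde\Sigma-\Sigma\|_\infty\le\theta$. Assume this, and assume that (1) holds before round $i$. We show how to make the draws of that round.

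*Proposals.* Let $I\subseteq[i-1]$ have size $l$, with $1\le l<h$. Put $e=\lceil3\ln N/(4\ln(1/\theta_l))\rceil$, so that $N^{-3}\theta_l^4\le\theta_l^{4e}\le N^{-3}$. Define
$$P(a,b)=\prod_{j\in I}\Big(\frac{(\tilde\Sigma-M_j)_{ab}}2\Big)^{e},\qquad \varphi=\beta\theta^4 .$$
If $\mathbf y_a$ and $\mathbf u_a$ are the rows of the factors of $\tilde\Sigma$ and $M_j$, then $(\tilde\Sigma-M_j)_{ab}/2$ is the inner product of $(\mathbf y_a,\mathbf u_a)/\sqrt2$ and $(\mathbf y_b,-\mathbf u_b)/\sqrt2$. So $P$ has the form required in Lemma 2, with $q=le$ and minor $r$.

Outside $B_I$, some $j\in I$ has $|(\tilde\Sigma-M_j)_{ab}|/2\le\theta_l$, so $P^4\le N^{-3}$. Everywhere $P^4\le1$. By (1), we may therefore take $F=2K_l$.

If $w_I(a,b)>N^{-3}$, then $m_I(a,b)>\theta_{l+1}/2$. Every $j\in I$ then has $|(\tilde\Sigma-M_j)_{ab}|/2\ge\theta_{l+1}/8$, and
$$P(a,b)^4\ge(\theta_{l+1}/8)^{4le}=\theta_l^{4le/h^2}\ge(\theta_l^{4e})^{1/h}\ge\varphi .$$
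The same chain shows that $3^q\le1/\varphi$, which is minor. Put $\pi=\varphi/(2c_0^2)$. A proposal for $I$ thus equals each pair with $w_I>N^{-3}$ with probability $\pi/K_l$.

*Rejection sampling.* For each $I$ in (2), we can now return $(a,b)$ with probability exactly $\pi w_I(a,b)/(2K_{|I|})$, and nothing otherwise. For $I=\emptyset$, take a uniform pair and keep it with probability $\pi/2$. For non-empty $I$, flip a fair coin. On heads, take a new proposal and keep it with probability $w_I(a,b)-N^{-3}$. On tails, take a uniform pair and keep it with probability $\pi/(NK_{|I|})\le1$.

A *trial* returns $\bot$ with probability $\pi/(8JC)$. With probability $1/(2J)$ for each $I$, it instead runs the procedure for $I$, attaches a uniform sign, and keeps the result with probability $\min\{1,e^{S_{i,t}}/C\}$. Otherwise it returns nothing. The acceptance probabilities use the exact $\Sigma_{ab}$, computed from all $n_0$ records.

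A trial returns each outcome with probability $\pi/(8JC)$ times its weight $W_{i,t}$. So the first successful trial is distributed exactly as a draw. Because of the blank, a trial succeeds with probability at least $\pi/(8JC)$. We allow $\lceil(8JC/\pi)\ln(100RTs/\delta)\rceil$ trials per draw, which is a minor number, and use $\bot$ if all fail. At the start of each round we generate enough proposals for all its trials, applying Lemma 2 to each non-empty $I$ with $\gamma'=\delta/(100RJ)$.

*Error.* Couple this implementation with PrivateMoments. The two can differ only if $\tilde\Sigma$ is inaccurate, a call to Lemma 2 deviates, a draw runs out of trials, or (1) fails in PrivateMoments. The total probability is at most $3\delta/100+\delta/50=\delta/20$.

*Time.* The quantities $R,T,J,C$ and $1/\varphi$ are minor, as are $s/N$ and $n_0/\sqrt N$. Up to minor factors, the responses take time $N$, the exact evaluations take $N^{3/2}$, and the proposals take $N^{2\omega/3}+N^{1+2\omega/9}$. For $\omega\ge9/4$ we have $3/2\le1+2\omega/9\le2\omega/3$. □

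**Proof of Theorem 1.** Choose $h=O(1/\eta)$ so large that the power of $1/\beta=N^{3/h}$ in Proposition 2 is at most $N^\eta$. Up to factors $\alpha^{-O_h(1)}$, we have $R=O(1)$, $\Lambda=O(L)$, $T=O(L)$ and $s=O(NL)$. So $n_0\le\alpha^{-O_h(1)}\sqrt NL^{5/2}$, and $n\ge2n_0/\epsilon$ once $c$ is large.

Run Proposition 2 on $n_0$ records sampled without replacement. Apply (F3) with $\xi=\alpha/4$ to the rows of the factor $U$ of its output. Release the columns of $\sqrt r\,U\Gamma^\top$ as $\mathbf z_1,\dots,\mathbf z_r$.

On $n_0$ records, Propositions 1 and 2 give differential privacy with parameters $1$ and $\delta/2+(1+e)\delta/20\le\delta$. By (F2), the whole algorithm is $(\epsilon,\delta)$-differentially private.

The definition of $n_0$ gives $n_0\ge32\alpha^{-2}\ln(8N^2/\delta)$. By Hoeffding's inequality, subsampling changes no entry of $\Sigma$ by more than $\alpha/4$, except with probability $\delta/4$. Propositions 1 and 2 add error $\alpha/2$, except with probability $\delta/50+\delta/20$. The projection adds $\alpha/4$, except with probability $\delta/4$. □

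**Proof of Corollary 1.** A *condition* says that a given attribute has a given value. Use one column for each sequence of $\lfloor k/2\rfloor$ conditions, indicating whether a record satisfies them all. There are $N=(dv)^{\lfloor k/2\rfloor}$ columns, and any entry can be computed on demand in time $O(k)$.

For even $k$, each $H_S(z)/n$ is an entry of $\Sigma$. Apply Theorem 1 with accuracy $\alpha/v^k$, and with $\eta/k$ in place of $\eta$. Each cell is then estimated by an inner product of length $r$. Replacing negative estimates by zero only reduces the error.

For odd $k$, do this once for each of the $dv$ single conditions, after multiplying all columns by the indicator of that condition. Use the privacy parameters $\epsilon/\sqrt{8dv\ln(2/\delta)}$ and $\delta/(2dv)$, and apply (F1). Up to factors absorbed in $\Xi$, the number of records grows by $\sqrt d$, and the size by $d$. The time also grows only by $d$, because the time in Theorem 1 does not depend on $\epsilon$. □

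**Proof of Theorem 2.** By continuity we may assume $\nu<1/2$. Given a light bulb instance with $N$ columns, we build an input for the private algorithm.

*The input.* Draw $p_1,\dots,p_N$ independently and uniformly from $[0,\rho]$. Multiply each entry of the instance by an independent sign of mean $\sqrt{p_1/\rho}$. The planted pair, which we call pair 1, now has correlation $p_1$. Add $N-1$ independent pairs of columns with correlations $p_2,\dots,p_N$. Permute all $3N-2$ columns at random. The $N$ pairs are then exchangeable. Entries are generated, and stored, only when read.

Run the algorithm on $n=n(3N-2)$ rows, and let $Q=N^{\tau+o(1)}$ bound its time. Put $m=\lceil N^\nu\rceil$. Call a row *heavy* if more than $Q/m$ of its entries are read, and *light* otherwise. The set $H$ of heavy rows has size at most $m$. Let $\ell_j$ be the number of light rows in which both columns of pair $j$ are read. We claim that
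$$\Delta:=E\min\{\ell_1,\sqrt m\}=\Omega(1/\sqrt{\log N}). \tag{7}$$

*Accurate estimates correlate with the data.* Let $y_{ij}$ be the product of the two entries of pair $j$ in row $i$. Put
$$\phi(p)=\frac{6p(\rho-p)}{\rho^2},\qquad \xi_{ij}=\frac{\phi(p_j)}{1-p_j^2}\,(y_{ij}-p_j).$$
Given the $p_j$, the $\xi_{ij}$ are independent and centered, and $|\xi_{ij}|\le3$.

Let $g\in[0,\rho]$ be any function of the table, the positions of the pairs and the algorithm's coins. Put $G(p)=E[g\mid p_j=p]$. Differentiating the likelihood $\prod_i(1+py_{ij})/2$ gives $E[g\sum_i\xi_{ij}]=E[\phi(p_j)G'(p_j)]$. The function $\phi$ vanishes at $0$ and $\rho$, has mean 1 on $[0,\rho]$, and satisfies $|\phi'|\le6/\rho$. Integration by parts therefore yields
$$E\Big[g\sum_i\xi_{ij}\Big]=-E[\phi'(p_j)G(p_j)]\ge1-\frac6\rho E|g-p_j| .$$

Let $g_j$ be the algorithm's estimate for pair $j$, clipped to $[0,\rho]$. For large $N$, accuracy gives $E|g_j-p_j|\le\rho/15+n^{-1/2}\le\rho/12$. Let $g'_j=g_j$ if $\ell_j\le\sqrt m$, and $g_j'=0$ otherwise. Since $\ell_j>\sqrt m$ has probability at most $\Delta$, we have $E|g'_j-p_j|\le\rho/12+\rho\Delta$. Hence
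$$\sum_jE\Big[g'_j\sum_i\xi_{ij}\Big]\ge N(1/2-6\Delta). \tag{8}$$

*The contribution of the light rows.* Condition on the $p_j$, the positions of the pairs, the coins and all entries read. This determines $H$ and all $g_j'$. If at most one entry of pair $j$ was read in row $i$, then $y_{ij}$ still has mean $p_j$, so the term contributes zero. The other light terms number $\ell_j$, and they vanish if $\ell_j>\sqrt m$. So the light rows contribute at most $3N\Delta$ to (8).

*The contribution of the heavy rows.* Let $B=\{j:\ell_j>\sqrt m\}$. The heavy rows contribute at most the expectation of
$$\sum_{i\in H}\Big|\sum_jg_j\xi_{ij}\Big|+\sum_{j\in B}\Big|\sum_{i\in H}\xi_{ij}\Big| . \tag{9}$$
Both terms are always at most $3mN$.

For the first term, fix $i$. Suppose the algorithm were run with row $i$ replaced by an independent copy. Then, given the $p_j$ and the positions, the $g_j$ would be independent of the original $\xi_{ij}$. By Hoeffding's inequality, $|\sum_jg_j\xi_{ij}|=O(\sqrt{N\log N})$ except with probability $(nN)^{-2}$. By differential privacy, the same bound holds in the actual run, except with probability $(e+1)(nN)^{-2}$. A union bound over $i$ shows that the first term has expectation $O(m\sqrt{N\log N})=o(N)$.

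For the second term, there are at most $(n+1)^m(2N)^b$ ways to choose at most $m$ rows together with $b$ pairs and a sign for each pair. Apply Hoeffding's inequality to each choice, for every $b$. Except with probability $N^{-2}$, the second term is
$$O\Big(\sqrt{|B|\,m\,(|B|+m)\log N}\Big)=O\Big(|B|\sqrt{m\log N}+m\sqrt{N\log N}\Big).$$
Moreover $\sqrt m\,E|B|\le N\Delta$. So (9) has expectation $O(N\Delta\sqrt{\log N})+o(N)$. Comparing with (8) proves (7).

*Finding the pair.* After the run, keep each light row that was read independently with probability $1/\sqrt m$. For each kept row, the original columns read in it form a *candidate set*. By (7), some candidate set contains the planted pair with probability at least $\Delta/(2\sqrt m)$. Repeat the whole experiment $\lceil\sqrt m\ln N\rceil$ times, with fresh rows and fresh randomness. With probability $1-o(1)$, some candidate set contains the pair.

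Fix $\lambda'>\lambda$. On each candidate set, run a light bulb algorithm of exponent $\lambda'$ three times, on fresh rows and with the columns in random order, stopping it at its time bound. Test each returned pair on $O(\rho^{-2}\log N)$ further rows. This finds the planted pair with probability at least $26/27-o(1)$.

In one experiment, the numbers $u_i$ of entries read in the light rows satisfy $u_i\le Q/m$ and $\sum_iu_i\le Q$. So $\sum_iu_i^{\lambda'}\le Q(Q/m)^{\lambda'-1}$. Up to logarithmic factors, the total expected time is therefore
$$\sqrt m\,Q+Q(Q/m)^{\lambda'-1}.$$
Stopping at ten times this bound leaves success probability above $2/3$. Letting $\lambda'\to\lambda$, we conclude that
$$\lambda\le\max\{\tau+\nu/2,\ \ \tau+(\tau-\nu)(\lambda-1)\},$$
which rearranges to the stated inequality. For the two consequences, take any admissible $\nu<2(\lambda-1)$, and $\nu=1/2$, respectively. □
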